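# Duplicate Actions Determine the Best Local Rate of RegFTRL in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Follow-the-Regularized-Leader (RegFTRL) trades the bias of its limit against its speed of convergence. We determine how far this trade-off can be improved in $n\times n$ zero-sum games by the choice of regularizers. We allow any convex regularizers that are fixed in time, are $C^2$ with positive definite Hessians, and have interior equilibria. Speed is measured by the worst-case local relaxation time at bias $\epsilon$.

The answer depends on the number $m$ of duplicate actions in each player's list. Fix $n$ and $m$. If the players share their regularizers, the optimal time is $\Theta(\epsilon^{-2})$ for $m\le n-2$ and $\Theta(\epsilon^{-1})$ for $m\ge n-1$. If their regularizers may differ, it is $\Theta(\epsilon^{-2})$ for $m=0$ and otherwise $\Theta(\epsilon^{-2J/(J+1)})$, where $J=\lceil (n-1)/m\rceil$.

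When every action is listed twice, we give explicit regularizers whose last iterate reaches duality gap $2\epsilon$ from the uniform start in $O(\frac{\ln n}{\epsilon}\ln\frac{\ln n}{\epsilon})$ steps, without an optimistic update.

## 1 INTRODUCTION

Perturbing a game to make learning converge is an old idea, familiar from smooth fictitious play. The paper *Regularization is Enough for Last-Iterate Convergence in Zero-Sum Games*, cited below as [RE], develops a general form of it. Its algorithm, RegFTRL, combines an FTRL regularizer $\psi$ with a convex perturbation $g$ of the payoffs. Theorem 1 of [RE] expresses the bias of the limit in terms of $g$, Theorem 2 gives a linear rate, and Remark 1 notes that the two are in tension.

With entropy in both roles, bias $\epsilon$ is attained with relaxation time $O(\ln^2 n/\epsilon^2)$ (Sokota et al., 2023). Adding optimism lowers this to $O(\ln n/\epsilon)$ (Cen et al., 2021). Can a better pair $(\psi,g)$ close the gap? The usual quadratic counterexamples do not settle this. The curvatures of $\psi$ and $g$ can vary with position and direction, and they need not commute.

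We show that the answer depends on whether some actions are listed more than once. Duplicates leave the game strategically unchanged, but they give the regularizers coordinates that payoffs do not see. Our contributions, all for fixed smooth regularizers with interior equilibria, are as follows.

1. **Lower bounds for all such regularizers.** Shared regularizers without duplicates need relaxation time $\Omega(\epsilon^{-2})$, with an absolute constant in every dimension. Any guarantee of the form of Theorem 2 of [RE] needs $\Omega(\ln^2 n/\epsilon^2)$, so entropy is optimal for such guarantees.
2. **The exact exponent for every number of duplicates.** Shared regularizers have a sharp threshold at $n-1$ duplicates. With individual regularizers, a single duplicate already lowers the exponent from $2$ to $2-2/n$. These results concern the local rate.
3. **An explicit accelerated instance.** On a doubled action list, RegFTRL attains the optimistic rate from the uniform start. Its relaxation time is optimal in both $n$ and $\epsilon$.

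### 1.1 RELATED WORK

One line of work bounds the speed of simultaneous updates. Zhang et al. (2022) show that the local complexity of simultaneous gradient descent-ascent is quadratic in the condition number. Lee et al. (2024) prove a tight bound over all pairs of constant step sizes. These are the closest lower bounds we know. They fix the Euclidean geometry and let the adversary choose the strongly convex terms. Here the algorithm designer chooses both, and the adversary chooses only a bounded matrix. We share their use of the spectrum of the linearized update.

A second line obtains fast rates by changing the update, through optimism (Cen et al., 2021) or by playing a running average (Cai et al., 2025). We do not improve those rates. We show when the unchanged RegFTRL recursion can reach the former. Our doubled instance owes its basic idea to You & Mallada (2020), who tie each variable to a virtual copy by a quadratic penalty and prove asymptotic convergence in continuous time.

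Optimal regularizers have also been studied for regret (Srebro et al., 2011; Gatmiry et al., 2024). Epasto et al. (2020) study the conflict between accuracy and smoothness of soft-max maps. Our Lemma 3 is a bound of that type, proved by the standard random-sign argument, and we claim no novelty for it.

## 2 PRELIMINARIES

### 2.1 NORMAL-FORM GAMES WITH DUPLICATE ACTIONS

A game is a matrix $A\in[-1,1]^{n\times n}$ with $n\ge2$. Against mixed strategies $s^1,s^2$, the payoff vectors are $u^1=As^2$ and $u^2=-A^\top s^1$. The duality gap is
$$\mathcal E=\sum_{i=1}^2\operatorname{reg}(s^i,u^i),\qquad \operatorname{reg}(s,u)=\max_a u_a-\langle s,u\rangle .$$

Each player has $n+m$ **labels**. Every label names an action, and every action has at least one label. A distribution $\pi^i\in\Delta_{n+m}$ induces the strategy $s^i=M_i\pi^i$, where $M_i$ adds the probabilities of labels that name the same action. The usual setting is $m=0$.

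### 2.2 REGFTRL

We absorb the learning rate into $\psi$ and the regularization weight into $g$. RegFTRL is then
$$\pi^i_t=\arg\max_{p}\{\langle y^i_t,p\rangle-\psi_i(p)\},\qquad y^i_{t+1}=y^i_t+M_i^\top u^i_t-\nabla g_i(\pi^i_t).\tag{1}$$
An interior start $\pi_0$ corresponds to $y^i_0=\nabla\psi_i(\pi_0^i)$.

A **design** is a choice of $(M_i,\psi_i,g_i)$ for $i=1,2$. It may depend on $n$, $m$ and $\epsilon$, but not on $A$ or $t$. It is **shared** if both players use the same triple.

### 2.3 OTHER NOTATIONS

We write $d=n-1$, $|\cdot|$ for the Euclidean norm, and $\rho$ for the spectral radius. The sum of the players' Bregman divergences is $D_\psi$. For positive vectors,
$$\operatorname{Ent}(w)=\sum_a(w_a\ln w_a-w_a),\qquad \operatorname{KL}(q,w)=\sum_a\Big(q_a\ln\frac{q_a}{w_a}-q_a+w_a\Big).$$
The constants $c,C>0$ are absolute, and $c_n,C_n>0$ depend only on $n$. They may change from line to line.

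## 3 THE BEST TRADE-OFF BETWEEN BIAS AND SPEED

This section gives the lower bounds and the exponents that match them. All proofs are in Appendix A. Every design is required to satisfy two assumptions.

**Assumption 1** (Regularity). *Each $\psi_i$ and $g_i$ is convex and lower semicontinuous on the simplex. On its relative interior, each is finite and $C^2$ with positive definite Hessian.*

**Assumption 2** (Interior Equilibrium). *For every $A$, the function $\langle s^1,As^2\rangle-g_1(\pi^1)+g_2(\pi^2)$ has an interior saddle point $\pi_*$.*

Assumption 2 corresponds to Assumption 3 of [RE]. We assume neither separability nor any relation between $\psi$ and $g$.

The point $\pi_*$ is unique, and near it (1) is a $C^1$ map $\pi_t\mapsto\pi_{t+1}$. Let $\mathcal J_A$ be its Jacobian at $\pi_*$. The **bias** and the **speed** of a design are
$$\sup_A\mathcal E(\pi_*)\qquad\text{and}\qquad \kappa=1-\sup_A\rho(\mathcal J_A).$$
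If $\kappa>0$, the **relaxation time** is $1/\kappa$.

Suppose that $|\pi_t-\pi_*|\le C_A(1-\kappa')^t|\pi_0-\pi_*|$ for all games and all nearby starts. Differentiating at $\pi_*$ gives $\kappa'\le\kappa$. An upper bound on $\kappa$ therefore limits every such guarantee, whatever its prefactor.

From now on, $0<\epsilon\le1/8$.

### 3.1 LIMITS FOR ANY NUMBER OF DUPLICATES

Call a design **monotone** if $D_\psi(\pi_*,\pi_1)\le D_\psi(\pi_*,\pi_0)$ for every game and every $\pi_0$ near $\pi_*$. The conclusion of Theorem 2 of [RE] implies this property.

**Theorem 1.** *Let $\ell=\lfloor\log_2n\rfloor$. For every $m$, a design with bias at most $\epsilon$ has $\kappa\le384\,\epsilon/\ell$. If it is monotone, then $\kappa\le2048\,\epsilon^2/\ell^2$.*

**Remark 1.** Take $g=\tau\operatorname{Ent}$ and $\psi=(\tau+1/\tau)\operatorname{Ent}$. Then (1) is magnetic mirror descent with temperature and step size $\tau$. Sokota et al. (2023, Theorem 3.4) prove that $\operatorname{KL}(\pi_*,\pi_t)$ shrinks by a factor of at least $1+\tau^2$ per step. The bias is at most $2\tau\ln(n+m)$. This shared, monotone design thus achieves $\kappa\ge c\epsilon^2/\ln^2(n+m)$. Taking $m=0$ shows that the second bound is tight. Section 4 shows that the first is tight.

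### 3.2 SHARED REGULARIZERS

Without monotonicity, the quadratic barrier persists until the strategy space has doubled in dimension.

**Theorem 2.** *If $m\le n-2$, every shared design with bias at most $\epsilon$ satisfies*
$$\kappa\le C\Big(\frac{n}{n-1-m}\Big)^5\epsilon^2 .$$
*If $m\ge n-1$ and $\epsilon$ is small enough in terms of $n$, some shared design has bias at most $\epsilon$ and $\kappa\ge c_n\epsilon$.*

Without duplicates, the barrier also applies to the time needed to reach a small gap.

**Theorem 3.** *Let $m=0$ and $\epsilon\le1/(64n^2)$. For every shared design with bias at most $\epsilon$ and $\kappa>0$, there is a game in which the iterates from the uniform start satisfy $\mathcal E(\pi_t)>2\epsilon$ for all $t\le c_n\epsilon^{-2}$.*

### 3.3 INDIVIDUAL REGULARIZERS

**Theorem 4.** *Consider designs with bias at most $\epsilon$, not necessarily shared.*

1. *If $m=0$, then $\kappa\le C\min\{n,\ln(1/\epsilon)\}^4\,\epsilon^2$.*
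2. *If $m\ge1$ and $J=\lceil(n-1)/m\rceil$, then $\kappa\le Cn^4\epsilon^{2J/(J+1)}$. If $\epsilon$ is small enough in terms of $n$, some such design has $\kappa\ge c_n\epsilon^{2J/(J+1)}$.*

Together with Remark 1, these theorems show that the optimal relaxation time is $\Theta(\epsilon^{-x})$ for fixed $n,m$, and they determine $x$. For example, $n=7$ gives:

| Duplicates $m$ | 0 | 1 | 2 | 3, 4, 5 | $\ge6$ |
|---|---|---|---|---|---|
| $x$, shared | 2 | 2 | 2 | 2 | 1 |
| $x$, individual | 2 | 12/7 | 3/2 | 4/3 | 1 |

**Remark 2.** A simultaneous step that rotates by a small angle $\omega$ also expands by about $\omega^2/2$, and damping must offset this. Duplicates let a designer attach a strongly damped mode to a slow one. The adversary replies with a coupling that avoids the damped modes. Against shared regularizers, a coupling of rank two succeeds whenever $m\le n-2$. Individual regularizers can do better by using $J$ separate learning rates, each of which damps the slower ones.

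**Remark 3.** The restriction to fixed regularizers matters. Take the entropic adaption approach of [RE] with $\eta\tau=1$, and reset the reference strategy every two steps. This is exactly mirror prox (Nemirovski, 2004). Our lower bounds do not cover resets or annealing.

## 4 AN EXPLICIT ACCELERATED INSTANCE OF REGFTRL

Give each action $a$ two labels, with probabilities $w_a$ and $q_a$. Both players use
$$g(w,q)=\frac1\alpha\operatorname{KL}(q,w)+\tau\operatorname{Ent}(w),\qquad \psi=g+\frac1{\alpha^2}\operatorname{Ent}(w).\tag{2}$$
With $f(v)=v+(e^{\alpha v}-1)/\alpha$, the recursion (1) becomes
$$w_{t+1,a}=\big(w_{t,a}\,e^{\alpha^2f(v_a)}\big)^{1/(1+\alpha^2\tau)},\qquad q_{t+1,a}=w_{t+1,a}\,e^{\alpha v_a}.\tag{3}$$
Here $v=u_t-\lambda\mathbf 1$, and the scalar $\lambda$ makes the total mass one. The first copy accumulates payoffs, while the second also reacts to the latest payoff. In this way a fixed convex penalty reproduces the effect of optimism.

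**Theorem 5.** *There is an absolute constant $\alpha>0$ such that design (2), with $\tau=\epsilon/(2\ln 2n)$, has bias at most $\epsilon$ and speed at least $c\epsilon/\ln n$. In every game, the iterates from the uniform start satisfy*
$$\mathcal E(\pi_t)\le\epsilon+C\sqrt{\ln n}\,\exp(-c\epsilon t/\ln n).$$

## 5 CONCLUSION

For fixed smooth regularizers with interior equilibria, the best local exponent of RegFTRL is set by the number of duplicate actions and by whether the players share their regularizers. We leave two questions open. Does the factor $\ln^2n$ remain necessary at $m=0$ without monotonicity? Can the intermediate exponents of Theorem 4 be attained globally?

## A TECHNICAL PROOFS

### A.1 LINEARIZATION AND SENSITIVITY

In A.1 and A.2, fix a design with bias at most $\epsilon$. We may assume $\kappa>0$.

Consider one player and $\|u\|_\infty\le1$. Let $\pi(u)$ maximize $\langle u,Mp\rangle-g(p)$, let $G(u)$ be the maximum, and put $R(u)=M\pi(u)$. The game $A_{ab}=u_a$ (or $A_{ab}=-u_b$ for player 2) shows that $\pi(u)$ is interior and that
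$$\operatorname{reg}(R(u),u)\le\epsilon.\tag{4}$$

Let $\Pi$ be the orthogonal projection onto the tangent space of $\Delta_{n+m}$, which has dimension $d+m$. Let $H$ and $\Gamma$ be the Hessians of $\psi$ and $g$ on this space at $\pi(u)$. Define
$$B=H^{-1/2}\Pi M^\top,\qquad S=H^{-1/2}\Gamma H^{-1/2},\qquad K=B^\top S^{-1}B .$$
Then $\nabla G=R$ and $\nabla^2G=K$. The kernel of $B$ consists of the constant vectors.

**Lemma 1.** *Let $\|u^1\|_\infty,\|u^2\|_\infty\le1/4$, and let $E\in[-1/8,1/8]^{n\times n}$. For some game $A$, the matrix $\mathcal J_A$ is similar to*
$$\begin{pmatrix}I-S_1&B_1EB_2^\top\\-B_2E^\top B_1^\top&I-S_2\end{pmatrix},\tag{5}$$
*where $B_i,S_i$ are evaluated at $u^i$. In particular, $\kappa I\preceq S_i\preceq2I$.*

*Proof.* Put $s^i=R_i(u^i)$ and
$$A=(I-\mathbf 1(s^1)^\top)E(I-s^2\mathbf 1^\top)+u^1\mathbf 1^\top-\mathbf 1(u^2)^\top .$$
Its entries lie in $[-1,1]$. Up to constants, $As^2=u^1$ and $-A^\top s^1=u^2$. Hence $\pi_*=(\pi^1(u^1),\pi^2(u^2))$. Differentiating (1) in the coordinates $H_i^{1/2}(\pi^i-\pi^i_*)$ gives (5), because $B_i\mathbf 1=0$. Taking $E=0$ gives the last claim. ∎

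The next lemma compares rotation with damping, without requiring the two to commute.

**Lemma 2.** *Let $S,W$ be Hermitian with $0\prec S\preceq2I$. Suppose that $W$ has exactly one positive eigenvalue $\omega$, counted with multiplicity, with unit eigenvector $\xi$. If $\rho(I-S+\mathrm iW)\le1$, then $\omega^2\le72\,\xi^*S\xi$.*

*Proof.* Put $\sigma=\xi^*S\xi\le2$. If $\omega\le6\sigma$ we are done, so assume $\omega>6\sigma$. With respect to $\mathbb C\xi\oplus\xi^\perp$, write
$$S=\begin{pmatrix}\sigma&b^*\\b&S'\end{pmatrix},\qquad W=\operatorname{diag}(\omega,W'),\qquad W'\preceq0 .$$

On the disc $|z-\mathrm i\omega|\le3\sigma$ we have $\operatorname{Im}z>|\operatorname{Re}z|$. The matrix $X=zI-\mathrm iW'+S'$ satisfies $\operatorname{Im}v^*Xv\ge(\operatorname{Im}z)|v|^2$, so it is invertible. Take $v=X^{-1}b$ and $q=v^*Xv=v^*b$. Then
$$v^*S'v\le\operatorname{Re}q+\operatorname{Im}q\le\sqrt2|q|.$$
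Positivity of $S$ gives $|q|^2\le\sigma\,v^*S'v$. Therefore $|b^*X^{-1}b|=|q|\le\sqrt2\sigma$.

By Rouché's theorem, the Schur complement $z-\mathrm i\omega+\sigma-b^*X^{-1}b$ has a zero in the disc. This zero is an eigenvalue of $\mathrm iW-S$, so $|1+z|\le1$. Thus $\sqrt{1+\omega^2}\le1+3\sigma$, which gives $\omega^2\le24\sigma$. ∎

Take $E=h_1h_2^\top/8$, where $\|h_i\|_\infty\le1$ and $\xi_i=B_ih_i\ne0$. The skew part of (5) has rank two. It has the eigenvalue $\mathrm i|\xi_1||\xi_2|/8$, with eigenvector $(\xi_1/|\xi_1|,\ \mathrm i\xi_2/|\xi_2|)$. Lemma 2 gives
$$|\xi_1|^2|\xi_2|^2\le4608\max_i\frac{\xi_i^\top S_i\xi_i}{|\xi_i|^2}.\tag{6}$$
Since $S\succeq\kappa I$, we also have
$$|Bh|^2\ge\kappa\,h^\top Kh.\tag{7}$$

The next two lemmas show that a small bias forces $K$ to be large somewhere.

**Lemma 3.** *There are $u$ with $\|u\|_\infty\le2\epsilon$ and $h\in\{\pm1\}^n$ such that $h^\top K(u)h\ge L:=\ell/(4\epsilon)$.*

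*Proof.* Choose $h_1,\dots,h_\ell\in\{\pm1\}^n$ so that each of the $2^\ell$ sign patterns occurs at some coordinate. Put $\delta=2\epsilon/\ell$, and for $\sigma\in\{\pm1\}^\ell$ put $u_\sigma=\delta\sum_j\sigma_jh_j$. The largest coordinate of $u_\sigma$ is $2\epsilon$, so (4) gives
$$\sum_j\sigma_j\langle R(u_\sigma),h_j\rangle\ge\ell/2 .$$
Average over $\sigma$. For some $j$, and some two patterns differing only at $j$, the values of $\langle R,h_j\rangle$ differ by at least $1$. The two arguments differ by $2\delta h_j$. The mean value theorem finishes the proof. ∎

**Lemma 4.** *Let $1\le k\le d$ be an integer with $\delta:=5n\epsilon/k\le1/4$. There are $u$ with $\|u\|_\infty\le\delta$ and a subspace $V\subseteq\mathbf 1^\perp$ of dimension at least $d-k+1$ such that*
$$h^\top K(u)h\ge\lambda|h|^2\quad\text{for all }h\in V,\qquad\lambda:=\frac1{8n\delta}=\frac{k}{40n^2\epsilon}.$$

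*Proof.* Let $u$ minimize $G(u)-\lambda|u|^2/2$ over $[-\delta,\delta]^n\cap\mathbf 1^\perp$. By the optimality conditions, there is a scalar $\beta$ with
$$R_a\le\beta+\lambda u_a\ \text{ if }u_a>-\delta,\qquad R_a\ge\beta+\lambda u_a\ \text{ if }u_a<\delta .$$

Let $Z=\{a:u_a=-\delta\}$. Since $\max u\ge0$, (4) shows that $R$ puts mass at most $\epsilon/\delta\le1/2$ on $Z$. Hence $n(\beta+\lambda\delta)\ge1/2$. It follows that $R_a\ge\beta-\lambda\delta\ge1/(4n)$ whenever $u_a<\delta$. Using (4) again,
$$\epsilon\ge\frac1{4n}\sum_a(\max u-u_a)=\frac{\max u}4,\qquad \epsilon\ge\frac{|Z|\delta}{4n}.$$
So no coordinate equals $\delta$, and $|Z|<k$. The second-order condition gives the claim for $V=\{h\in\mathbf 1^\perp:h_Z=0\}$. ∎

We also use an elementary fact:

**(F)** A subspace of $\mathbb R^n$ of dimension at least $k$ contains a vector with $\|h\|_\infty\le1$ and $|h|^2\ge k$.

Indeed, an extreme point of its intersection with $[-1,1]^n$ has at least $k$ coordinates equal to $\pm1$.

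### A.2 LOWER BOUNDS

**Proof of Theorem 1.** Apply Lemma 3 to each player. By (7), $|\xi_i|^2\ge\kappa L$. Then (6) gives $\kappa L\le96$, which is the first bound.

If the design is monotone, expanding $D_\psi$ to second order shows that (5) has operator norm at most one. Apply it to $(x,0)$, where $x=S_1^{-1}\xi_1$. Put $L_1=\langle\xi_1,x\rangle=x^\top S_1x\ge L$. Then
$$|x|^2\ge|x|^2-2L_1+|\xi_2|^2L_1^2/64 .$$
Thus $\kappa L\le|\xi_2|^2\le128/L$, which is the second bound. ∎

**Proof of Theorem 2 for $m\le n-2$.** Put $r=d-m$ and $k=\lceil r/4\rceil$. If $5n\epsilon/k>1/4$, the claim follows from $\kappa\le1$. Otherwise take $u,V,\lambda$ from Lemma 4, and use this $u$ for both players.

Garnaev & Gluskin (1984) prove that, for $1\le j<n$, some subspace of $\mathbb R^n$ of codimension at most $j$ satisfies $|s|^2\le Cj^{-1}\ln(en/j)\|s\|_1^2$. Hence there is a subspace $Y$ of codimension at most $k-1$ on which
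$$|s|^2\le C(n/k^2)\|s\|_1^2 .$$
For $k=1$, take $Y=\mathbb R^n$.

For $h\in\mathbf 1^\perp$, put $\xi=Bh$ and $s=B^\top\xi$. Impose the linear conditions
$$h\in V,\qquad S\xi\in B(V),\qquad s\in Y .$$
They have codimensions at most $k-1$, $m+k-1$ and $k-1$. At least $r-3(k-1)\ge k$ dimensions remain. Choose $h$ there by (F).

Put $p=|\xi|^2=\langle h,s\rangle$ and $N=\|s\|_1\ge p$. By (7), $p\ge\kappa\lambda k$.

Write $S\xi=Bv$ with $v\in V$. Then $s=Kv$ and $\lambda|v|^2\le\langle v,s\rangle\le|v||s|$. Consequently
$$\xi^\top S\xi=\langle v,s\rangle\le\frac{|s|^2}\lambda\le\frac{CnN^2}{k^2\lambda}.\tag{8}$$

Now let $z=\operatorname{sign}(s)$ and
$$E=\tfrac1{24}\big(hz^\top+zh^\top-(p/N)zz^\top\big),\qquad W=BEB^\top .$$
The entries of $E$ lie in $[-1/8,1/8]$. We have $Es=Nh/24$, so $W\xi=(N/24)\xi$. The quadratic form of $E$ vanishes on $z^\perp$, so $W$ has no second positive eigenvalue.

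The matrix (5) acts as $I-S+\mathrm iW$ on vectors $(x,\mathrm ix)$. Lemma 2 and (8) therefore give $N^2\le CnN^2/(k^2\lambda p)$. Hence
$$\kappa\le\frac p{\lambda k}\le\frac{Cn}{k^3\lambda^2}\le C(n/k)^5\epsilon^2 .\qquad∎$$

**Proof of Theorem 3.** Let $U=\{x\in\Delta_n:\min_ax_a>1/(2n)\}$. Regard gradients as elements of $\mathbf 1^\perp$.

*Step 1: $\nabla g$ is small on $U$.* Let $x\in U$ and $u=\nabla g(x)$, and let $a$ maximize $u_a$. Let $u'$ equal $4n\epsilon$ at $a$ and zero elsewhere. By (4), $x'=R(u')$ has $x'_a\ge1-1/(4n)$. Monotonicity of $\nabla g$ gives
$$\frac{\max u-\min u}{4n}\le\langle u,x'-x\rangle\le\langle u',x'-x\rangle\le4n\epsilon .$$
Thus $\|\nabla g\|_\infty\le16n^2\epsilon\le1/4$ on $U$.

*Step 2: $\nabla\psi(U)$ contains a large ball.* At a point of $U$, let $P=H^{-1}$, and let $h$ be a unit eigenvector of $P$ with eigenvalue $p$. With $h_1=h_2=h$, (6) reads $p^2\le4608\,p\,h^\top\Gamma h$. Summing over an eigenbasis gives $\operatorname{tr}P^2\le4608\operatorname{tr}(\Gamma P)$.

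Let $X=(\nabla\psi)^{-1}$ on the bounded open set $\Omega=\nabla\psi(U)$. Then $DX=P$ and $\operatorname{div}(\nabla g\circ X)=\operatorname{tr}(\Gamma P)$. On every ball of radius $r$ in $\Omega$, the divergence theorem and Step 1 give $\int|DX|^2\le C_n\epsilon r^{d-1}$. By Cauchy–Schwarz,
$$\int|DX|\le C_n\sqrt\epsilon\,r^{d-1/2}.$$

Morrey's theorem (Gilbarg & Trudinger, 2001, Theorem 7.19) states that if $\int|DX|\le Qr^{d-1/2}$ on all balls in $\Omega$, then $X$ oscillates by at most $C_nQ\sqrt r$ on each such ball. For $d=1$ this is immediate.

The largest ball in $\Omega$ centered at $\nabla\psi(\mathbf 1/n)$ touches $\nabla\psi(\partial U)$. So $X$ oscillates by at least $1/(2n)$ on it, and its radius is at least $c_n/\epsilon$.

*Step 3: the game.* Let the first row of $A$ equal $-6n\epsilon$, and let all other entries be zero. While $\pi^1_t\in U$, the gap exceeds $3\epsilon$, and $\Pi y^1_t$ moves by at most $C_n\epsilon$ per step. Leaving the ball takes at least $c_n\epsilon^{-2}$ steps. ∎

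**Proof of the impossibility bounds in Theorem 4.** Apply Lemma 4 to both players, with $k$ chosen below. If its hypothesis fails for that $k$, the claimed bound follows from $\kappa\le1$.

Let $a_1\le\dots\le a_{d+m}$ and $b_1\le\dots\le b_{d+m}$ be the eigenvalues of $S_1$ and $S_2$. Put $w=m+2k-2$.

The span of the eigenvectors $i,\dots,i+w$ of $S_1$ meets $B_1(V_1)$ in dimension at least $k$. By (F), it contains $\xi_1=B_1h_1$ with $\|h_1\|_\infty\le1$ and
$$|\xi_1|^2\ge a_i\,\xi_1^\top S_1^{-1}\xi_1\ge a_i\lambda k .$$
The Rayleigh quotient of $\xi_1$ is at most $a_{i+w}$. Do the same for player 2 at index $j$. Since $a_ib_j\ge\kappa\max\{a_i,b_j\}$, (6) gives
$$\max\{a_{i+w},b_{j+w}\}\ge F\max\{a_i,b_j\},\qquad F:=\frac{\kappa(\lambda k)^2}{4608}=\frac{c\kappa k^4}{n^4\epsilon^2},$$
for all $i,j\le d+m-w$.

It is therefore impossible that $a_{i+w}<Fa_i$ for some $i$ and also $b_{j+w}<Fb_j$ for some $j$. One of the two sequences grows by the factor $F$ across every window. Since all eigenvalues lie in $[\kappa,2]$,
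$$F^j\kappa\le2\qquad\text{whenever }1+jw\le d+m.\tag{9}$$

- For $m\ge1$, take $k=1$ and $j=J$. Then $\kappa^{J+1}\le2(Cn^4\epsilon^2)^J$, as required.
- For $m=0$, taking $k=1$ gives $w=0$ and $F\le1$. So $\kappa\le Cn^4\epsilon^2$.
- For $m=0$ and $n>4j$, where $j=\lceil2\ln(1/\epsilon)\rceil$, take $k=\lfloor n/(2j)\rfloor$. If $F\le e$, then $\kappa\le Cj^4\epsilon^2$. Otherwise (9) gives $\kappa\le2\epsilon^2$. ∎

### A.3 THE MATCHING CONSTRUCTIONS IN THEOREMS 2 AND 4

In this subsection, $O(\cdot)$ hides constants that depend only on $n$. Number the actions $0,\dots,d$. We first give each player a state $(s,\zeta)\in\Delta_n\times\mathbb R^m$, where $\zeta$ does not affect payoffs. At the end we realize $\zeta$ by duplicates.

*The regularizers.* Fix a small $\theta>0$ and a large $\Lambda$, both depending only on $n$. Put $\tau=\epsilon/(4\ln n)$, and define $p$ and $F$ by
$$F=\Lambda p/\tau,\qquad p^2F^{J-1}=\theta .$$
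Then $p=c_n\tau^{(J-1)/(J+1)}$, and $F\to\infty$ as $\epsilon\to0$.

Split $\{1,\dots,d\}$ into $m$ groups of size at most $J$, allowing empty groups. Let $k(a)$ be the group of $a$. Within each group, assign distinct rates $p_a\in\{p,pF,\dots,pF^{J-1}\}$. With $\gamma=1/(128d)$, set
$$g_i=\tau\operatorname{Ent}(s)+\tfrac\gamma2|\zeta|^2,\qquad\psi_i=g_i+\phi_i,$$
$$\phi_1=\frac12\sum_{a=1}^d\Big(\frac{s_a}{\sqrt{p_a}}-\zeta_{k(a)}\Big)^2,\qquad\phi_2=\frac1{2p}\sum_{a=1}^ds_a^2 .$$
If $J=1$, take $\phi_2=\phi_1$ instead, so that the design is shared.

The equilibrium is the logit equilibrium together with $\zeta=0$. Its gap is at most $2\tau\ln n=\epsilon/2$.

*The eigenvalues.* Let $\mu$ be an eigenvalue of the Jacobian, with eigenvector $v_1=(x,\zeta)$, $v_2=(y,\zeta')$. Define
$$e_i=v_i^*\nabla^2\phi_i\,v_i,\qquad\sigma_i=v_i^*\nabla^2g_i\,v_i,\qquad\sigma=\sigma_1+\sigma_2,\qquad\omega=|\operatorname{Im}\mu| .$$
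Normalize so that $e_1+e_2+\sigma=1$. Pairing the linearized update with $v_i$ gives
$$(\mu-1)e_1+\mu\sigma_1=x^*Ay,\qquad(\mu-1)e_2+\mu\sigma_2=-\overline{x^*Ay}.\tag{10}$$
Adding real parts gives $\operatorname{Re}\mu=1-\sigma$. Also $\nabla^2\phi_i\preceq O(1/(\tau p))\nabla^2g_i$, so $\sigma\ge c_n\tau p$.

It suffices to prove $\sigma\ge2\omega^2$. For then
$$|\mu|^2=(1-\sigma)^2+\omega^2\le1-\sigma/2\le1-c_n\epsilon^{2J/(J+1)} .$$

Suppose instead that $\sigma<2\omega^2$. The imaginary parts of (10) give $e_i+\sigma_i=1/2$ and $\omega\le2\|x\|_1\|y\|_1$.

Put $\chi_a=x_a/\sqrt{p_a}-\zeta_{k(a)}$, so that $|\chi|^2=e_1$. The normalization gives $\|x\|_1=O(\sqrt{pF^{J-1}})$ and $\|y\|_1=O(\sqrt p)$. Hence $\omega=O(\sqrt\theta)$. For small $\theta$ we obtain
$$|\mu|\le2,\qquad|\chi|\ge1/2,\qquad|\zeta|\le\sqrt{\sigma/\gamma}\le\omega\sqrt{2/\gamma}.$$

The eigenvalue equation in the coordinate $\zeta_k$ is
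$$(\mu-1)\sum_{a:\,k(a)=k}\chi_a=\mu\gamma\zeta_k .$$
So each group sum has modulus at most $2\sqrt{2\gamma}=1/(4\sqrt d)$. Some coordinate of $\chi$ has modulus at least $1/(2\sqrt d)$. Its group must therefore contain two indices $a,b$ with
$$|\chi_a|,|\chi_b|\ge\beta:=1/(4d^{3/2}),\qquad p_b\ge Fp_a .$$
If $J=1$, this is already a contradiction.

Otherwise, for small $\theta$ we have $|x_l|\ge\beta\sqrt{p_l}/2$ for $l\in\{a,b\}$. Let $\Gamma_l=\tau/s^1_{*,l}\ge\tau$. Since $\Gamma_l|x_l|^2\le\sigma<2\omega^2$,
$$\tau Fp_a=O(\omega^2),\qquad\Gamma_l|x_l|=O(\omega^2/\sqrt{p_a}).\tag{11}$$

The eigenvalue equation in the coordinate $s_l$ is
$$(\mu-1)\chi_l/\sqrt{p_l}+\mu\Gamma_lx_l=(Ay)_l-\lambda,$$
where the simplex multiplier $\lambda$ does not depend on $l$. Subtract the equations for $a$ and $b$, and multiply by $\sqrt{p_a}$. This gives
$$\omega(\beta-F^{-1/2})-O(\omega^2)\le O(\sqrt{pp_a}).$$
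For small $\theta$ and large $F$, it follows that $\omega^2=O(pp_a)$. By (11), $\Lambda=\tau F/p=O(1)$, with a constant independent of $\Lambda$. This is a contradiction once $\Lambda$ is large.

*Realization by duplicates.* Give action $0$ another $m$ labels, and write their probabilities as $\nu(1+\zeta_k)$ for a small $\nu>0$. Use the same formulas for $g_i$ and $\psi_i$, with $s$ replaced by the probabilities of the original $n$ labels. Assumption 1 holds.

In the coordinates $(s_1,\dots,s_d,\zeta)$, the only change is that one argument of the entropy becomes
$$1-\sum_{a\ge1}s_a-\nu\sum_k(1+\zeta_k).$$
The equilibrium equations depend smoothly on $(\nu,A)$. Their derivative in the state has positive definite symmetric part at $\nu=0$, and the set of games is compact. By the implicit function theorem, the equilibria and Jacobians converge uniformly in $A$ to those above as $\nu\to0$. A small $\nu$ thus gives interior equilibria, bias at most $\epsilon$, and at least half the speed. ∎

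### A.4 PROOF OF THEOREM 5

Take $\alpha\le1/6$. The constants below are independent of $\alpha$ until it is fixed.

The total mass in (3) decreases continuously from $\infty$ to $0$ as $\lambda$ increases. Hence (3) has an interior solution, and this solution satisfies the optimality conditions of (1). In the same way, the regularized best response is interior and continuous. Brouwer's theorem gives an interior equilibrium, where
$$\tau\ln w_*=f(v_*),\qquad q_*=w_*e^{\alpha v_*}.$$
Assumption 1 follows from the joint convexity of $\operatorname{KL}$ and the entropy term.

*Step 1: bias.* Since $w_*<1$, we have $f(v_*)\le v_*<0$ and $w_*\ge s_*/2$. So each player's regret is at most
$$-\langle s_*,f(v_*)\rangle=\tau\sum_as_{*,a}\ln(1/w_{*,a})\le\tau\ln2n=\epsilon/2 .$$

*Step 2: an invariant region.* Let $\bar w=\sum_aw_a$ and $r=q/w$, and let primes denote the next iterate. By (3),
$$\ln(w'/w)=\alpha^2\big(f(v)-\tau\ln w'\big).$$
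The coordinates of $v$ differ by at most $2$, and $(1-\bar w')/\bar w'$ is a weighted average of the numbers $e^{\alpha v_a}$.

If $\bar w'\le1/3$, then every $v_a>0$, and so $\bar w'>\bar w$. If $\bar w'\ge2/3$, then every $v_a<-2$. In that case the log-sum inequality gives
$$\bar w'\ln(\bar w'/\bar w)\le\alpha^2(-4/3+\tau\ln2n)<0,$$
so $\bar w'<\bar w$.

Thus the region $\bar w\in[1/3,2/3]$ is invariant, and the equilibrium lies strictly inside it. Start in this region. For $t\ge1$ and at equilibrium, $r_a\in[1/3,3]$. Hence $f(v)\ge-3/\alpha$, and $w_t\le2w_{t+1}$ for all $t\ge0$.

*Step 3: an energy inequality.* With sums over both players and all actions, define
$$D_t=\operatorname{KL}(w_*,w_t),\qquad X_t^2=\sum\frac{(w_{t+1}-w_t)^2}{w_{t+1}},\qquad Z_t^2=\sum\frac{(s_{t+1}-s_t)^2}{w_{t+1}},$$
and $N^2=\sum w_{t+1}(v-v_*)^2$.

Subtract the equilibrium conditions from the optimality conditions of the update, and pair with $\pi_{t+1}-\pi_*$. The term $\operatorname{KL}(q,w)/\alpha$ contributes
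$$\frac1\alpha\sum\big[w_{t+1}\operatorname{KL}(r_{t+1},r_*)+w_*\operatorname{KL}(r_*,r_{t+1})\big]\ge c\alpha N^2,$$
where $\operatorname{KL}$ is applied coordinatewise. By the three-point identity, the entropy terms contribute at least
$$\tau D_{t+1}+\alpha^{-2}\big(D_{t+1}-D_t+\operatorname{KL}(w_{t+1},w_t)\big).$$
Step 2 gives $\operatorname{KL}(w_{t+1},w_t)\ge X_t^2/4$.

The game is zero-sum, so $\sum_i\langle u^i_t-u^i_*,s^i_t-s^i_*\rangle=0$. The payoff side therefore equals $\sum(v-v_*)(s_{t+1}-s_t)\le NZ_t$. Since $NZ_t-c\alpha N^2\le CZ_t^2/\alpha$, we obtain
$$(1+\alpha^2\tau)D_{t+1}+X_t^2/4\le D_t+C\alpha Z_t^2 .\tag{12}$$

*Step 4: contraction.* Eliminating $\lambda$ gives
$$r_{t+1,a}=\frac{(1-\bar w_{t+1})\,e^{\alpha u_{t,a}}}{\sum_bw_{t+1,b}\,e^{\alpha u_{t,b}}}.\tag{13}$$
On the invariant region, this is a $C$-Lipschitz function of $(w_{t+1},\alpha u_t)$ for the norms $\ell_1$ and $\ell_\infty$.

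By Cauchy–Schwarz, $\|w_{t+1}-w_t\|_1\le X_t$ and $\|u_t-u_{t-1}\|_\infty\le Z_{t-1}$ for each player. Also
$$s_{t+1}-s_t=(w_{t+1}-w_t)(1+r_t)+w_{t+1}(r_{t+1}-r_t).$$
It follows that $Z_t^2\le C(X_t^2+\alpha^2Z_{t-1}^2)$ for $t\ge1$. Substituting into (12),
$$(1+\alpha^2\tau)D_{t+1}+(c-C\alpha)Z_t^2\le D_t+\alpha^2Z_{t-1}^2 .$$
For small $\alpha$ we have $c-C\alpha\ge2\alpha^2$. Then $\Phi_t=D_t+\alpha^2Z_{t-1}^2$ satisfies
$$\Phi_{t+1}\le\Phi_t/(1+\alpha^2\tau)\qquad(t\ge1).$$

*Step 5: the rate.* We have $\|w_t-w_*\|_1\le C\sqrt{D_t}$. Comparing (13) with its value at equilibrium gives
$$\|\pi_t-\pi_*\|_1\le C\big(\sqrt{D_t}+\alpha Z_{t-1}+\alpha\|\pi_t-\pi_*\|_1\big).$$
Fix $\alpha$ small enough to absorb the last term. Then $\|\pi_t-\pi_*\|_1\le C\sqrt{\Phi_t}$. By (12) at $t=0$, $\Phi_1\le D_0+CZ_0^2$.

For starts near $\pi_*$, this gives $\Phi_1=O(|\pi_0-\pi_*|^2)$. Hence $\rho(\mathcal J_A)\le(1+\alpha^2\tau)^{-1/2}$, which is the claimed speed.

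For the uniform start, $D_0\le C\ln n$. Moreover $s_0,s_1\le4w_1$, so $Z_0\le C$. The gap is Lipschitz in $\|\cdot\|_1$ with an absolute constant, and the bound on $\mathcal E(\pi_t)$ follows. ∎
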